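# Insensitizing controls for fourth and second order parabolic equations with non-differentiable nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular the nonlinearity of a parabolic equation must be for insensitizing controls to exist. We treat the fourth order equation with Navier boundary conditions and a nonlinearity $F(x,t,y,\nabla y,\nabla^2y)$, as well as the Dirichlet heat equation with $F(x,t,y,\nabla y)$. Suppose that $F$ is uniformly Lipschitz in the state variables and vanishes when they do. The sentinel then need not be differentiable. We first show that a random localized control almost surely makes it Fréchet differentiable at a prescribed initial datum. Next we construct a control for which the derivative exists and is zero, provided that the control and observation sets meet, the nominal initial datum is zero, and the force decays at a suitable exponential rate as $t\to0$. Finally, when the observation set is not contained in the closure of the control set, we give a nonlinearity $F(x,t,y)$, Hölder continuous in $y$ with every exponent below one, for which the equation is well posed and no insensitizing control exists, even with zero force.

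## 1. Introduction

Fix $T>0$ and a smooth bounded connected domain $D\subset\mathbb R^n$, $n\ge2$. The control set $\omega$ and the observation set $\mathcal O$ are nonempty open subsets of $D$. We write $Q=D\times(0,T)$, $\Sigma=\partial D\times(0,T)$ and $Q_\omega=\omega\times(0,T)$.

For $m\in\{1,2\}$ we study the equation
$$
\begin{cases}
y_t+(-\Delta)^my=F(x,t,Jy)+f+\chi_\omega v&\text{in }Q,\\
\Delta^jy=0\quad(0\le j<m)&\text{on }\Sigma,\\
y(0)=y_0&\text{in }D,
\end{cases}\tag{1.1}
$$
with force $f\in L^2(Q)$, control $v\in L^2(Q_\omega)$ and initial datum $y_0\in L^2(D)$. For $m=2$, the jet $Jy=(y,\nabla y,\nabla^2y)$ takes values in $E=\mathbb R\times\mathbb R^n\times\mathrm{Sym}_n$. For $m=1$, $Jy=(y,\nabla y)$ and $E=\mathbb R\times\mathbb R^n$. Unless otherwise stated, $F:Q\times E\to\mathbb R$ is a Borel function such that
$$
|F(x,t,p)-F(x,t,p')|\le L|p-p'|,\qquad F(x,t,0)=0.\tag{1.2}
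$$
This covers linear lower order terms with bounded coefficients. It also covers $|y|$, $|\nabla y|$ and, when $m=2$, the largest eigenvalue of $\nabla^2y$.

We regard the sentinel as a function of the initial datum:
$$
\Phi_v(y_0)=\frac12\int_0^T\!\!\int_{\mathcal O}|y|^2\,dx\,dt .
$$
The control $v$ *insensitizes* the sentinel, at the nominal datum $0$, if
$$
\frac{d}{d\tau}\Phi_v(\tau\hat y_0)\Big|_{\tau=0}\ \text{ exists and equals }0\quad\text{for every }\hat y_0\in L^2(D).\tag{1.3}
$$

This notion is due to Lions [17]. For the heat equation with a globally Lipschitz nonlinearity of class $C^1$, Bodart and Fabre [3] obtained approximately insensitizing controls. De Teresa [8] obtained exact ones when $\omega\cap\mathcal O\ne\emptyset$ and $f$ decays exponentially as $t\to0$. The restriction to the nominal datum $0$ is explained in [8, 9]. Superlinear and gradient-dependent terms were treated in [4, 5], and a quasilinear equation in [21]. To our knowledge, all existing proofs require a nonlinearity of class at least $C^1$.

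The reason is that they begin by linearizing. They replace (1.3) by the condition $q(0)=0$, where
$$
-q_t+(-\Delta)^mq=J^*\big(F_p(x,t,Jy)\,q\big)+\chi_{\mathcal O}y,\qquad q(T)=0,\tag{1.4}
$$
and $J^*$ is the adjoint of $J$. They then solve the cascade (1.1), (1.4) by an argument that uses the continuity of $F_p$. Null controllability of (1.1), in contrast, involves only difference quotients of $F$ and needs no differentiability; see [10].

For fourth order equations in several dimensions, the basic Carleman estimate was proved by Guerrero and Kassab [14], and semilinear null controllability was studied in [16, 24]. You and Li [23] considered insensitization for $m=2$, and their paper prompted this one. Their Theorem 4.1 and its corollary are stated for $F=F(p)$ in $W^{1,\infty}$. The argument, however, starts from (1.4) and passes to the limit in $F_p(Jz_k)$, and neither step is justified for a merely Lipschitz $F$. For such $F$ one can have $q(0)=0$ while the sentinel has a corner (Remark 4.2). The statement in [23] also omits the condition $F(0)=0$, without which it is false (Remark 5.4).

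Our aim is to decide whether insensitivity, which is a statement about a derivative, requires the equation to be differentiable at all. We prove three results.

1. Under (1.2), for any $\omega$, $f$ and $y_0$, a suitable random control almost surely makes $Jy$ avoid the non-differentiability set of $F$ almost everywhere in $Q$. The sentinel is then Fréchet differentiable at $y_0$ (Theorem 4.3).
2. Under (1.2), if $\omega\cap\mathcal O\neq\emptyset$ and $e^{Mt^{-1/m}}f\in L^2(Q)$ for a suitable $M$, some control gives $\Phi_v(y_0)=\Phi_v(0)+o(\|y_0\|_{L^2(D)})$ (Theorem 5.2).
3. If $\mathcal O\not\subset\overline\omega$, the Lipschitz condition in the second result cannot be replaced by Hölder continuity of every exponent below one, even for $f=0$ (Theorem 6.1).

The first result rests on a Jacobian criterion for absolute continuity in the spirit of Bouleau and Hirsch [6]. We differentiate only along the available directions, as in the chain rule of Ambrosio and Dal Maso [1], and obtain the rank condition from unique continuation.

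For the second result, we correct the state inside $\omega\cap\mathcal O$, as in the fictitious control method [13]. We do so on a geometric sequence of time intervals, as in the source term method [18]. On each interval we solve a fixed point problem for an average of $F_p$. We then approximate this average by true values of $F_p$, using small independent perturbations. This is a form of the chattering principle [22].

Related questions arise in nonsmooth optimal control [7, 20]. In particular, [7] describes the differentiability points, and the limits of derivatives, of the solution map of $-\Delta y+\max(0,y)=u$ with a control acting in the whole domain.

Section 2 collects the estimates we need, and Section 3 solves a linear control problem. Section 4 concerns the differentiability of the sentinel. Sections 5 and 6 treat the Lipschitz case and the Hölder case.

## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$. Let $\Delta_D$ be the Dirichlet Laplacian, $A=(-\Delta_D)^m$ and $V=\mathcal D(A^{1/2})$. Then $J:V\to L^2(D;E)$ is bounded. For $I=(a,c)\subset(0,T)$ put $Q_I=D\times I$ and
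$$
X(I)=L^2(I;V)\cap H^1(I;V'),\qquad Y(I)=L^2(I;\mathcal D(A))\cap H^1(I;L^2(D)),
$$
with $\|u\|_{Y(I)}^2=\|u_t\|^2_{L^2(Q_I)}+\|Au\|^2_{L^2(Q_I)}$. Recall that $X(I)\subset C(\overline I;L^2(D))$. If $u\in X(I)$, $u(a)=0$ and $u_t+Au\in L^2(Q_I)$, then $u\in Y(I)$ and
$$
\|u\|_{Y(I)}\le\|u_t+Au\|_{L^2(Q_I)}.\tag{2.1}
$$

Let $\mathcal B(I)$ be the closed ball of radius $3L$ in $L^\infty(Q_I;E)$, **with the weak-star topology**. It is convex, compact and metrizable. Constants denoted by $C$ never depend on $I$ or on $b\in\mathcal B(I)$.

For $b\in\mathcal B(I)$, $g\in L^2(Q_I)$ and $z_a\in L^2(D)$, the problem
$$
z_t+Az=b\cdot Jz+g\quad\text{in }Q_I,\qquad z(a)=z_a\tag{2.2}
$$
has a unique solution in $X(I)$, and
$$
\sup_{t\in I}\|z(t)\|+\|Jz\|_{L^2(Q_I)}\le C\big(\|z_a\|+\|g\|_{L^2(Q_I)}\big).\tag{2.3}
$$
When $g=0$ we write $z(t)=U_b(t,a)z_a$. For $\zeta\in L^2(D)$ and $w\in L^2(Q_I)$, the adjoint problem
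$$
-q_t+Aq=J^*(bq)+w\quad\text{in }Q_I,\qquad q(c)=\zeta\tag{2.4}
$$
is also well posed in $X(I)$, and $q(a)$ equals
$$
R_I(b,\zeta,w):=U_b(c,a)^*\zeta+\int_a^cU_b(t,a)^*w(t)\,dt .
$$

Under (1.2), problem (1.1) has a unique solution in $X(0,T)$, which we call the state. We often omit $(x,t)$ from the arguments of $F$. For any $y,\tilde y\in L^2(I;V)$,
$$
F(J\tilde y)-F(Jy)=b\cdot J(\tilde y-y)\quad\text{with }|b|\le L.\tag{2.5}
$$
Indeed, with $p=J(\tilde y-y)$, take $b=(F(J\tilde y)-F(Jy))p/|p|^2$ where $p\ne0$, and $b=0$ elsewhere.

Carleman estimates enter only through the following lemma.

**Lemma 2.1.** *Let $\omega_0\subset D$ be a fixed nonempty open set, let $I=(a,c)$ have length $h$, and let $b\in\mathcal B(I)$.*

*(i) Every solution of (2.2) with $g=0$ satisfies $\|z(c)\|\le e^{Ch^{-1/m}}\|z\|_{L^2(\omega_0\times I)}$.*

*(ii) The values $z(c)$ obtained with $z_a=0$ and $g\in C_c^\infty(\omega_0\times I)$ are dense in $L^2(D)$.*

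*Proof.* We may assume that $I=(0,h)$.

(i) Let $m=2$. We use the estimate of [14], recalled in [23, Lemma 2.2(i)], with its second parameter fixed. It provides continuous functions $\xi_0\ge1$ and $\alpha_0<0$ on $\overline D$, and constants $C$ and $s_0$, all independent of $h$. With $(\alpha,\xi)=(\alpha_0,\xi_0)/\sqrt{t(h-t)}$ and $s\ge s_0(h+\sqrt h)$, it reads
$$
\begin{aligned}
&\int_{Q_I}\big((s\xi)^6|z|^2+(s\xi)^4|\nabla z|^2+(s\xi)^2|\nabla^2z|^2\big)e^{2s\alpha}\\
&\qquad\le C\int_{Q_I}|z_t+Az|^2e^{2s\alpha}+C\int_{\omega_0\times I}(s\xi)^7|z|^2e^{2s\alpha}.
\end{aligned}
$$
Since $s\xi\ge2s_0$, the term $z_t+Az=b\cdot Jz$ is absorbed once $s_0$ is large in terms of $L$. Take $s=s_0(h+\sqrt h)$. Then $(s\xi)^7e^{2s\alpha}\le C$ everywhere, and $e^{2s\alpha}\ge e^{-C/\sqrt h}$ for $h/4<t<3h/4$. Together with (2.3), this gives (i).

For $m=1$ the same argument applies to the estimate of [12]; see also [11]. There $(\alpha,\xi)=(\alpha_0,\xi_0)/(t(h-t))$ and $s\ge s_0(h+h^2)$. The left side contains $(s\xi)^3|z|^2+s\xi|\nabla z|^2$, and the local term contains $(s\xi)^3|z|^2$.

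(ii) By duality, we must show that a solution $q$ of (2.4) with $w=0$ that vanishes on $\omega_0\times I$ is zero. For $m=2$, apply [24, Theorem 3.2], recalled in [23, Lemma 2.2(ii)], and absorb the terms of order zero and one. For large parameters this gives
$$
\int_{Q_I}(s\xi)^6|q|^2e^{2s\alpha}\le C\int_{\omega_0\times I}(s\xi)^7|q|^2e^{2s\alpha}.
$$
For $m=1$, the estimate of [15] gives the same inequality with both exponents equal to $3$. ∎

From now on, $r=n+3$.

**Lemma 2.2.** *Let $b\in\mathcal B(I)$ and let $z$ solve (2.2).*

*(i) If $z_a=0$ and $g\in L^r(Q_I)$, then $Jz$ is continuous on $\overline{Q_I}$ and $\sup|Jz|\le C\|g\|_{L^r(Q_I)}$.*

*(ii) If $g=0$, then $z_a\mapsto Jz(c)$ is bounded from $L^2(D)$ to $C(\overline D;E)$.*

*Proof.* For $2\le p<\infty$, the semigroup $e^{-tA}$ is analytic on $L^p(D)$, and the domain of its generator embeds in $W^{2m,p}(D)$ [19, Chapter 3]. Let $p\le \tilde p\le\infty$ and $\kappa=1/p-1/\tilde p\le1/r$. The Gagliardo–Nirenberg inequality gives
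$$
\|Je^{-tA}u\|_{L^{\tilde p}(D)}\le Ct^{-\frac12-\frac{n\kappa}{2m}}\|u\|_{L^p(D)},\qquad0<t\le T .
$$
We have $\frac12+\frac{n\kappa}{2m}+\kappa<1$. By Young's inequality in time, the map
$$
g\mapsto J\int_a^te^{-(t-s)A}g(s)\,ds
$$
is therefore bounded from $L^p(Q_I)$ to $L^{\tilde p}(Q_I)$, uniformly in $I$. For $(p,\tilde p)=(r,\infty)$ its values are continuous, by density of $C_c^\infty(Q_I)$.

Choose $2=p_0<\dots<p_l=r<p_{l+1}=\infty$ with $1/p_i-1/p_{i+1}\le1/r$. In case (i) we obtain
$$
\|Jz\|_{L^{p_{i+1}}}\le C\big(\|Jz\|_{L^{p_i}}+\|g\|_{L^{p_i}}\big).
$$
In case (ii), the equation satisfied by $(t-a)^{i+1}z$ gives
$$
\|(t-a)^{i+1}Jz\|_{L^{p_{i+1}}}\le C\|(t-a)^iJz\|_{L^{p_i}}.
$$
Both claims follow by iteration, starting from (2.3). ∎

**Lemma 2.3.** *If $b_j\to b$ in $\mathcal B(I)$, then $U_{b_j}(t,a)\to U_b(t,a)$ in operator norm for each $t\in(a,c]$. Consequently $(b,w)\mapsto R_I(b,\zeta,w)$ is continuous from $\mathcal B(I)\times L^2(Q_I)$ to $L^2(D)$.*

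*Proof.* Let $u_j\rightharpoonup u$ in $L^2(D)$, and write
$$
z_j=U_{b_j}(\cdot,a)u_j=e^{-(t-a)A}u_j+\tilde z_j .
$$
By (2.1) and (2.3), $\tilde z_j$ is bounded in $Y(I)$. A subsequence therefore converges in $L^2(I;V)\cap C(\overline I;L^2(D))$. The term $e^{-(t-a)A}u_j$ converges in $V$, uniformly on $[a',c]$ for every $a'>a$.

Let $z$ be the resulting limit of $z_j$. The sequence $Jz_j$ is bounded in $L^2(Q_I)$ and converges strongly on each $D\times(a',c)$. Hence $b_j\cdot Jz_j\rightharpoonup b\cdot Jz$ in $L^2(Q_I)$, and $z=U_b(\cdot,a)u$.

Thus $U_{b_j}(t,a)u_j\to U_b(t,a)u$ strongly for $t>a$. The same holds for the constant sequence $b$, so $(U_{b_j}(t,a)-U_b(t,a))u_j\to0$. Weak compactness of the unit ball gives convergence in operator norm. The last assertion follows by dominated convergence. ∎

The next standard fact is used only in the counterexamples.

**Lemma 2.4.** *Let $\psi\in C^\infty(\overline D)$ be constant near $\partial D$, and let $S\subset\overline D$ be a closed set disjoint from $\operatorname{supp}\psi$. For all $j,k\in\mathbb N$ and all $u\in L^2(D)$ vanishing outside $S$,*
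$$
\|A^j(\psi e^{-tA}u)\|\le C_{j,k}\,t^k\|u\|,\qquad0<t\le T .
$$

*Proof.* Put $|u|_s=\|(-\Delta_D)^{s/2}u\|$. Let $\psi_1$ satisfy the same hypotheses as $\psi$ and equal $1$ near $\operatorname{supp}\psi$. Since $\psi u=0$,
$$
\psi e^{-tA}u=\int_0^te^{-(t-t')A}[A,\psi]\,\psi_1e^{-t'A}u\,dt' .
$$
The commutator has order $2m-1$ and coefficients in $C_c^\infty(D)$. Moreover $|e^{-tA}g|_{s+1/2}\le Ct^{-1+1/(4m)}|g|_{s-2m+1}$. Hence
$$
\sup_{t'\le t}|\psi e^{-t'A}u|_{s+1/2}\le Ct^{1/(4m)}\sup_{t'\le t}|\psi_1e^{-t'A}u|_s .
$$
Iterating with nested cut-off functions, down to $s=0$, proves the lemma. ∎

## 3. The linear case

In this section $\omega\cap\mathcal O\ne\emptyset$. Fix $\sigma_0\in C_c^\infty(\omega\cap\mathcal O)$ with $0\le\sigma_0\le1$ and $\sigma_0=1$ on a nonempty open set $\omega_0$. Set
$$
Y_0(I)=\{w\in Y(I):\ w(a)=w(c)=0,\ \ w=0\text{ for }x\notin\operatorname{supp}\sigma_0\}.
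$$
Any element of $Y_0(I)$ can be added to a state by changing the control during $I$ alone. We now use such functions to steer the adjoint equation.

**Theorem 3.1.** *There is $K=K(D,\omega,\mathcal O,T,L)$ with the following property. For every interval $I\subset(0,T)$ of length $h$, every $\zeta\in L^2(D)$ and every $\delta>0$, there is a map $b\mapsto w_b$ from $\mathcal B(I)$ to $Y_0(I)$, continuous into $L^2(I;V)$, such that*
$$
\|R_I(b,\zeta,w_b)\|\le\delta,\qquad\|w_b\|_{Y(I)}\le e^{Kh^{-1/m}}\|\zeta\|,
$$
*and $Jw_b=0$ almost everywhere on $\{\sigma_0=0\}\times I$.*

*Proof.* Fix $\eta\in C_c^\infty(0,1)$ with $0\le\eta\le1$ and $\eta=1$ on $[1/4,3/4]$. Put $\sigma(x,t)=\sigma_0(x)\eta((t-a)/h)$. For $\varphi=U_b(\cdot,a)\varphi_a$ define
$$
N_j=\|\sigma^{2m+j}\nabla^j\varphi\|_{L^2(Q_I)}\quad(0\le j\le2m),\qquad S=\sum_{j<2m}N_j .
$$
These quantities are finite because $(t-a)\varphi\in Y(I)$. Lemma 2.1(i) on the middle half of $I$, followed by (2.3), gives
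$$
\|\varphi(c)\|\le HN_0,\qquad H=e^{Ch^{-1/m}}.\tag{3.1}
$$

We claim that also
$$
\|\sigma^{4m}\varphi\|_{Y(I)}\le Ch^{-1}N_0 .\tag{3.2}
$$
An integration by parts gives $N_j^2\le CN_{j-1}(N_j+N_{j+1})$ for $0<j<2m$. By Young's inequality and induction, $S\le\varepsilon N_{2m}+C_\varepsilon N_0$ for every $\varepsilon>0$. Since $|\nabla^k\sigma^{4m}|\le C\sigma^{4m-k}$ for $k\le 2m$, Leibniz' rule, elliptic regularity and (2.1) give
$$
N_{2m}\le C\|\sigma^{4m}\varphi\|_{Y(I)}+CS,\qquad\|\sigma^{4m}\varphi\|_{Y(I)}\le Ch^{-1}N_0+CS .
$$
Taking $\varepsilon$ small proves (3.2).

We now use penalized duality. For a parameter $\epsilon>0$ put
$$
\Gamma_b=\int_a^cU_b(t,a)^*\sigma^{4m}U_b(t,a)\,dt,\qquad
\varphi_a=-(\Gamma_b+\epsilon^2)^{-1}U_b(c,a)^*\zeta,\qquad w_b=\sigma^{4m}\varphi .
$$
Then $R_I(b,\zeta,w_b)=-\epsilon^2\varphi_a$, and by (3.1),
$$
N_0^2+\epsilon^2\|\varphi_a\|^2=-\langle\zeta,\varphi(c)\rangle\le H\|\zeta\|N_0 .
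$$
Thus $N_0\le H\|\zeta\|$ and $\|R_I(b,\zeta,w_b)\|\le\epsilon H\|\zeta\|$. Choose $\epsilon$, independently of $b$, so that $\epsilon H\|\zeta\|\le\delta$. The bound for $w_b$ follows from (3.2).

Every term of $Jw_b$ contains a positive power of $\sigma$, so $Jw_b=0$ where $\sigma_0=0$. By Lemma 2.3, $\Gamma_b$ and $\varphi_a$ depend continuously on $b$ in norm. Hence $b\mapsto w_b$ is continuous into $L^2(Q_I)$. Since it is bounded in $Y(I)$, it is also continuous into $L^2(I;V)$. ∎

## 4. Differentiability of the sentinel

In this section no relation between $\omega$ and $\mathcal O$ is needed. Let $\mathcal N\subset Q\times E$ be the Borel set of pairs $(P,p)$, $P=(x,t)$, such that $F(P,\cdot)$ is not differentiable at $p$. By Rademacher's theorem, each section $\mathcal N_P\subset E$ is Lebesgue null. We let $F_p$ be the gradient of $F$ in $p$ off $\mathcal N$, and $0$ on $\mathcal N$. It is a Borel function with $|F_p|\le L$.

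We call $y\in L^2(I;V)$ **regular** on $I$ if $Jy(P)\notin\mathcal N_P$ for almost every $P\in Q_I$.

**Lemma 4.1.** *Suppose that the state $y$ associated with $y_0$ and $v$ is regular on $(0,T)$. Then $\Phi_v$ is Fréchet differentiable at $y_0$, and its gradient is $q(0)$, where $q$ solves (1.4).*

*Proof.* Put $b=F_p(Jy)$. Let $u_j\to0$ in $L^2(D)$, let $y_j$ be the state issued from $y_0+u_j$, and put $p_j=J(y_j-y)$. By (2.3) and (2.5), $p_j\to0$ in $L^2(Q)$. Define
$$
b_j=b+\frac{F(Jy+p_j)-F(Jy)-b\cdot p_j}{|p_j|^2}\,p_j,
$$
with $b_j=b$ where $p_j=0$. Then $|b_j|\le3L$ and $y_j-y=U_{b_j}(\cdot,0)u_j$.

Since $y$ is regular, $b_j\to b$ in measure, and hence in $\mathcal B(0,T)$. Lemma 2.3 and dominated convergence give
$$
\|y_j-y-U_b(\cdot,0)u_j\|_{L^2(Q)}=o(\|u_j\|).
$$
By the chain rule,
$$
\Phi_v'(y_0)u=\int_0^T\langle\chi_{\mathcal O}y(t),U_b(t,0)u\rangle\,dt=\langle q(0),u\rangle .\qquad∎
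$$

**Remark 4.2.** Without regularity, $q(0)=0$ does not imply (1.3), whatever value is assigned to the derivative at the kink. Take $\omega=\mathcal O=D$, $f=0$ and $F=\min(|y|,1)$, and adopt any convention $F'(0)=\beta$. Let $e>0$ be the first eigenfunction, with $Ae=\mu e$ and $\|e\|=1$.

Choose $a\in C^1[0,T]$ with $a(0)=0$ and $|a|e<1/2$, positive on $(0,T/3)$, zero on $[T/3,2T/3]$ and negative on $(2T/3,T)$. Then $y=a(t)e$ is the state for $v=(a'+\mu a-|a|)e$. Let $b(t)$ equal $1$, $\beta$ and $-1$ on the three intervals. We find
$$
q(0)=\Big(\int_0^Ta(t)\exp\Big(\int_0^t(b-\mu)\Big)dt\Big)e=\big(c_1-c_2\exp(\beta T/3)\big)e,
$$
with $c_1,c_2>0$ independent of $\beta$. After scaling down one of the two parts of $a$, we have $q(0)=0$.

For small $\tau\neq0$, the state issued from $\tau e$ has the form $a_\tau(t)e$, and $a_\tau-a$ has the sign of $\tau$. The quotient $(|a_\tau|-|a|)/(a_\tau-a)$ tends to $1$, $\pm1$ and $-1$ on the three intervals as $\tau\to0^\pm$. The one-sided derivatives of $\Phi_v(\tau e)$ at $0$ are therefore $c_1-c_2\exp(\pm T/3)$, and they differ.

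The next theorem shows that a control acting only in $\omega$ can produce regularity throughout $Q$. We equip $\Theta=(0,1)^{\mathbb N}$ with the product Lebesgue measure.

**Theorem 4.3.** *Assume (1.2), and let $y_0\in L^2(D)$, $f\in L^2(Q)$ and $v^0\in L^2(Q_\omega)$. Let $(e_j)\subset C_c^\infty(Q_\omega)$ span a dense subspace of $L^r(Q_\omega)$ and satisfy $\sum_j\sup|e_j|<\infty$. Then, for almost every $\theta\in\Theta$, the state $y^\theta$ associated with*
$$
v^\theta=v^0+\sum_j\theta_je_j
$$
*is regular on $(0,T)$. In particular, the controls $v$ for which $\Phi_v$ is Fréchet differentiable at $y_0$ are dense in $L^2(Q_\omega)$.*

*Proof.* The state $y^\theta$ is defined for every bounded sequence $\theta$. By (2.5) and Lemma 2.2(i), $J(y^\theta-y^{\theta'})$ is continuous on $\overline Q$ and
$$
\sup_Q|J(y^\theta-y^{\theta'})|\le C\sum_j|\theta_j-\theta_j'|\sup|e_j| .\tag{4.1}
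$$
Fix a Borel representative of $Jy^0$ and define
$$
\Psi(\theta,P)=Jy^0(P)+J(y^\theta-y^0)(P).
$$
This is a Borel function on $\Theta\times Q$. For every $P$, it is Lipschitz in any finite set of coordinates of $\theta$. We show that the law of $\Psi(\cdot,P)$ is absolutely continuous.

*Step 1. The derivatives in $\theta$ solve a common linear equation.* By (4.1), the map
$$
G(\theta)=F(Jy^\theta)-F(Jy^0)\in L^r(Q)
$$
is Lipschitz in any finite set of coordinates. Rademacher's theorem holds for maps from $\mathbb R^k$ into a reflexive space [2, Chapter 6]. By Fubini's theorem, there is a set $\Theta'\subset\Theta$ of full measure on which $G$ is differentiable in $(\theta_1,\dots,\theta_k)$ for every $k$.

Fix $\theta\in\Theta'$ and put $g_j=\partial_{\theta_j}G(\theta)$. Let $z_j$ solve
$$
(\partial_t+A)z_j=g_j+e_j,\qquad z_j(0)=0 .
$$
The function $y^\theta-y^0$ solves the same problem with source $G(\theta)+\sum_j\theta_je_j$. By Lemma 2.2(i) with $b=0$, the map $\theta\mapsto J(y^\theta-y^0)\in C(\overline Q;E)$ is differentiable at our point in each finite set of coordinates. In particular,
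$$
\partial_{\theta_j}\Psi(\theta,P)=Jz_j(P)\quad\text{for every }P\in Q .
$$
Passing to the limit in difference quotients and using (1.2), we obtain
$$
\Big|\sum_js_jg_j(P)\Big|\le L\Big|\sum_js_jJz_j(P)\Big|\tag{4.2}
$$
for almost every $P$ and all finitely supported rational sequences $s$. By continuity, (4.2) extends to finitely supported real sequences.

For such $P$, the assignment $Jz_j(P)\mapsto g_j(P)$ therefore defines a linear form of norm at most $L$ on the span of the vectors $Jz_j(P)$. Let $b(P)$ be the vector of that span which represents it. To see that $b$ is measurable, divide $Q$ into countably many measurable sets on each of which a fixed finite subfamily of the $Jz_j$ is a basis of the span, and invert the Gram matrix. We have found $b\in\mathcal B(0,T)$ such that
$$
(\partial_t+A)z_j=b\cdot Jz_j+e_j,\qquad z_j(0)=0,\qquad\text{for all }j.\tag{4.3}
$$

*Step 2. For $\theta\in\Theta'$ and every $P=(x_0,t_0)\in Q$, the vectors $Jz_j(P)$ span $E$.* Let $\ell\in E$ be orthogonal to all of them. By (4.3), Lemma 2.2(i) and density, $\ell\cdot Jz(P)=0$ whenever $z$ solves (2.2) on $(0,T)$ with zero initial datum and a source in $L^r(Q_\omega)$.

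Fix $0<t_1<t_0$ and use sources in $C_c^\infty(\omega\times(0,t_1))$. Lemmas 2.1(ii) and 2.2(ii) then give
$$
\ell\cdot J\big[U_b(t_0,t_1)u\big](x_0)=0\quad\text{for every }u\in L^2(D).
$$
Choose $u\in C_c^\infty(D)$ with $Ju(x_0)=\ell$. On $(t_1,t_0)$, the function $U_b(\cdot,t_1)u-u$ solves (2.2) with zero initial datum and the bounded source $b\cdot Ju-Au$. By Lemma 2.2(i),
$$
|\ell|^2=\big|\ell\cdot J[U_b(t_0,t_1)u-u](x_0)\big|\le C_u|\ell|(t_0-t_1)^{1/r}.
$$
Letting $t_1\to t_0$ gives $\ell=0$.

*Step 3. Conclusion.* Fix $P\in Q$ and let $d=\dim E$. For each set $S\subset\mathbb N$ with $d$ elements, let $\Theta_S$ be the Borel set on which the derivatives $\partial_{\theta_j}\Psi(\theta,P)$, $j\in S$, exist and are linearly independent. By Steps 1 and 2, these countably many sets cover $\Theta'$.

Freeze the coordinates outside $S$. Then $\Psi(\cdot,P)$ is a Lipschitz map from $(0,1)^d$ to $E$. By the area formula, its Jacobian vanishes almost everywhere on the preimage of any Borel null set. Hence $\{\theta\in\Theta_S:\Psi(\theta,P)\in\mathcal N_P\}$ has measure zero.

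Thus, for every $P$, we have $\Psi(\theta,P)\notin\mathcal N_P$ for almost every $\theta$. Fubini's theorem on $\Theta\times Q$ proves the first assertion. The second follows from Lemma 4.1, since $v^0$ is arbitrary and the $e_j$ may be scaled down. ∎

## 5. The Lipschitz case

We again assume that $\omega\cap\mathcal O\neq\emptyset$, and use the notation of Section 3. Correcting a state changes the coefficient $F_p(Jy)$ of the adjoint equation, and this dependence need not be continuous. The following lemma overcomes this on one time interval.

**Lemma 5.1.** *Let $I$ have length $h$, let $\bar y\in Y(I)$ be regular on $I$, and let $\zeta\in L^2(D)$ and $\delta>0$. Then there is $w\in Y_0(I)$ such that $\bar y+w$ is regular on $I$ and*
$$
\big\|R_I\big(F_p(J\bar y+Jw),\zeta,w\big)\big\|\le2\delta,\qquad\|w\|_{Y(I)}\le e^{Kh^{-1/m}}\|\zeta\|+\delta .
$$

*Proof.* Let $b\mapsto w_b$ be the map of Theorem 3.1.

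*Step 1. A small random perturbation.* Divide $I$ into $N$ equal subintervals. Let $\eta_j\in C^1(\overline I)$ be positive in the interior of the $j$-th subinterval and zero elsewhere. Let $\pi_1,\dots,\pi_N$ be independent random polynomials in $x$, uniformly distributed in a fixed ball of the space of polynomials of degree at most $m$. Put
$$
\rho_N(x,t)=\sigma_0(x)^{4m}\sum_{j=1}^N\eta_j(t)\pi_j(x)\in Y_0(I).
$$
We scale the $\eta_j$ so that $\|\rho_N\|_{Y(I)}\le1/N$ for every outcome.

Where $\sigma_0(x)=0$, we have $J\rho_N=0$. Where $\sigma_0(x)>0$, the linear map $\pi\mapsto J(\sigma_0^{4m}\pi)(x)$ is an isomorphism onto $E$. At such points $J\rho_N(x,t)$ has a probability density, unless $t$ is an endpoint of a subinterval.

*Step 2. A fixed point for the averaged coefficient.* Define $\Lambda_N:\mathcal B(I)\to\mathcal B(I)$ by
$$
\Lambda_N(b)=\mathbb E\,F_p\big(J\bar y+Jw_b+J\rho_N\big).
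$$
Where $\sigma_0=0$, this equals $F_p(J\bar y)$ and does not depend on $b$. At almost every other point $P$, the function
$$
p\mapsto\mathbb E\,F_p\big(P,p+J\rho_N(P)\big)
$$
is the convolution of a bounded function with an integrable one, and so is continuous.

If $b_j\to b$ in $\mathcal B(I)$, then $Jw_{b_j}\to Jw_b$ in $L^2(Q_I)$. Hence $\Lambda_N(b_j)\to\Lambda_N(b)$ in measure, and so in $\mathcal B(I)$. By the Schauder–Tychonoff theorem, $\Lambda_N$ has a fixed point $b_N$.

*Step 3. Choice of an outcome.* Put
$$
w^N=w_{b_N}+\rho_N,\qquad\beta_N=F_p(J\bar y+Jw^N).
$$
Since $b_N$ is deterministic, $\mathbb E\beta_N=b_N$. Moreover $\bar y+w^N$ is almost surely regular. Where $\sigma_0=0$, this follows from the regularity of $\bar y$. Elsewhere it follows from Step 1 and Fubini's theorem.

Choose functions $\phi_i$ with $|\phi_i|\le1$ that span a dense subspace of $L^1(Q_I;E)$. The topology of $\mathcal B(I)$ is given by
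$$
\operatorname{dist}(b,b')=\sum_{i\ge1}2^{-i}\Big|\int_{Q_I}(b-b')\cdot\phi_i\Big| .
$$
On the $j$-th subinterval, $\beta_N$ depends on $\pi_j$ alone. Thus $\int_{Q_I}(\beta_N-b_N)\cdot\phi_i$ is a sum of $N$ independent centred variables, each bounded by $2L|D|h/N$. It follows that
$$
\mathbb E\operatorname{dist}(\beta_N,b_N)\le2L|D|hN^{-1/2}.
$$
For each $N$, fix an outcome for which $\bar y+w^N$ is regular and $\operatorname{dist}(\beta_N,b_N)\le2L|D|hN^{-1/2}$.

Along a subsequence, $b_N\to b$ in $\mathcal B(I)$. Then $\beta_N\to b$ in $\mathcal B(I)$ and $w^N\to w_b$ in $L^2(Q_I)$. By Lemma 2.3,
$$
R_I(\beta_N,\zeta,w^N)\to R_I(b,\zeta,w_b),
$$
and the limit has norm at most $\delta$. So $w=w^N$ has the required properties for a large $N$ in this subsequence. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $m\in\{1,2\}$, and assume (1.2) and $\omega\cap\mathcal O\neq\emptyset$. There are constants $M$ and $C$, depending only on $D,\omega,\mathcal O,T,L$, with the following property. If*
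$$
\nu:=\big\|e^{Mt^{-1/m}}f\big\|_{L^2(Q)}<\infty,
$$
*then there is a control $v$ with $\|v\|_{L^2(Q_\omega)}\le C\nu$ such that*
$$
\Phi_v(y_0)=\Phi_v(0)+o(\|y_0\|)\quad\text{as }y_0\to0\text{ in }L^2(D).
$$
*In particular, $v$ satisfies (1.3).*

*Proof.* Take $M=4K+1$. If $f=0$, the control $v=0$ gives $\Phi_v(y_0)=O(\|y_0\|^2)$. Assume therefore that $\nu>0$.

Apply Theorem 4.3 with $y_0=0$ and $v^0=0$, scaling the $e_j$ so that $\sum_j\|e^{Mt^{-1/m}}e_j\|_{L^2(Q)}\le\nu$. We obtain a control $\bar v$ with $\|e^{Mt^{-1/m}}\bar v\|_{L^2(Q_\omega)}\le\nu$ whose state $\bar y\in Y(0,T)$ is regular. Put
$$
t_k=2^{-k}T,\qquad I_k=(t_{k+1},t_k),\qquad\delta_k=\nu e^{-Mt_k^{-1/m}}\qquad(k\ge0).
$$
Since $F(x,t,0)=0$, (2.3) and (2.5) give
$$
\sup_{t\le t_k}\|\bar y(t)\|\le C\delta_k .\tag{5.1}
$$

We correct $\bar y$ backwards in time, starting with $\zeta_0=0$. Given $\zeta_k$, let $w_k\in Y_0(I_k)$ be provided by Lemma 5.1 for the data $\zeta_k$ and $\delta_k$. Set
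$$
\zeta_{k+1}=R_{I_k}\big(F_p(J\bar y+Jw_k),\,\zeta_k,\,w_k+\chi_{\mathcal O}\bar y\big).
$$
Lemma 5.1 and (5.1) give $\|\zeta_{k+1}\|\le C\delta_k$. We have $\|w_0\|_{Y(I_0)}\le\delta_0$. For $k\ge1$, the length of $I_k$ is $t_{k-1}/4$, so
$$
\|w_k\|_{Y(I_k)}\le Ce^{4Kt_{k-1}^{-1/m}}\delta_{k-1}+\delta_k\le C\nu e^{-t_{k-1}^{-1/m}} .
$$

Extend each $w_k$ by zero. The series $w=\sum_kw_k$ converges in $Y(0,T)$, with $w(0)=0$ and $\|w\|_{Y(0,T)}\le C\nu$. Define
$$
y=\bar y+w,\qquad v=\bar v+w_t+Aw+F(J\bar y)-F(Jy).
$$
The function $v-\bar v$ vanishes for $x\notin\operatorname{supp}\sigma_0$. Hence $v\in L^2(Q_\omega)$ and $\|v\|_{L^2(Q_\omega)}\le C\nu$. The function $y$ is the state associated with $v$ and the initial datum $0$. It is regular on each $I_k$, and hence on $(0,T)$.

Let $q$ solve (1.4). Since $\chi_{\mathcal O}y=\chi_{\mathcal O}\bar y+w$, induction gives $q(t_k)=\zeta_k$. As $q$ is continuous in $L^2(D)$ and $\zeta_k\to0$, we get $q(0)=0$. Lemma 4.1 completes the proof. ∎

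Absorbing the linear terms into the nonlinearity, we obtain the following result for the equation of [23].

**Corollary 5.3.** *Let $a_0,a_1,B_0,B$ be bounded and measurable. Let $F$ be globally Lipschitz with $F(0,0,0)=0$, and let $\omega\cap\mathcal O\ne\emptyset$. There is $M>0$ such that, whenever $\int_Qe^{M/\sqrt t}|f|^2<\infty$, the equation*
$$
y_t+\Delta^2y+a_0y+B_0\cdot\nabla y+B:\nabla^2y+a_1\Delta y=F(y,\nabla y,\nabla^2y)+f+\chi_\omega v,
$$
*with $y=\Delta y=0$ on $\Sigma$, has a control $v\in L^2(Q_\omega)$ satisfying (1.3).*

**Remark 5.4.** The condition $F(x,t,0)=0$ cannot be dropped. Take $F\equiv1$, $f=0$, $\mathcal O=D$ and $\overline\omega\subset D$. The equation is affine, so (1.3) means that $\int_0^Te^{-tA}y(t)\,dt=0$. By Duhamel's formula, this is equivalent to
$$
\int_0^T\big(e^{-sA}-e^{-(2T-s)A}\big)\big(1+\chi_\omega v(s)\big)\,ds=0,
$$
that is,
$$
A^{-1}1=e^{-TA}\big(y(T)+A^{-1}1\big)-\int_0^Te^{-sA}\chi_\omega v(s)\,ds .
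$$
Let $\psi$ be smooth, equal to $1$ near $\partial D$ and to $0$ near $\overline\omega$. Lemma 2.4 gives $\psi A^{-1}1\in\mathcal D(A^2)$. Then $A(\psi A^{-1}1)$ belongs to $H_0^1(D)$ and equals $1$ near $\partial D$, which is impossible. Hence no control satisfies (1.3).

## 6. The Hölder case

We finally show that Theorem 5.2 is sharp in the Hölder scale. The nonlinearity below amplifies certain small perturbations away from $\omega$, at times so early that the control has almost no effect there.

**Theorem 6.1.** *Let $m\in\{1,2\}$ and $\mathcal O\not\subset\overline\omega$. There is a bounded Borel function $F(x,t,y)$ with $F(x,t,0)=0$ and*
$$
|F(x,t,y)-F(x,t,y')|\le C_\alpha|y-y'|^\alpha\quad\text{for every }\alpha\in(0,1),
$$
*which has the following properties.*

*(i) For all $y_0$, $f$ and $v$, problem (1.1) has a unique solution in $X(0,T)$. It depends continuously on $y_0$ in $C([0,T];L^2(D))$.*

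*(ii) If $f=0$, then for every $v\in L^2(Q_\omega)$ there is $\hat y_0\in C_c^\infty(D)$ such that*
$$
\limsup_{\tau\to0}\frac{|\Phi_v(\tau\hat y_0)-\Phi_v(0)|}{|\tau|^{4/5}}>0 .
$$
*In particular, for $f=0$ no control satisfies (1.3).*

*Proof. Step 1. The nonlinearity.* Choose a ball $B$ with $\overline B\subset\mathcal O\setminus\overline\omega$. Choose $\psi\in C_c^\infty(D\setminus\overline\omega)$ with $0\le\psi\le1$ and $\psi=1$ near $\overline B$. By Lemma 2.4 and Sobolev embedding, there is a function $\gamma$, with $\gamma(t)=O(t^k)$ as $t\to0$ for every $k$, such that for $0<s\le t$,
$$
\begin{aligned}
\sup_{\operatorname{supp}\psi}|e^{-sA}u|&\le\gamma(t)\|u\|&&\text{if }u=0\text{ outside }\overline\omega,\\
\|(1-\psi)e^{-sA}u\|&\le\gamma(t)\|u\|&&\text{if }u=0\text{ outside }\overline B .
\end{aligned}\tag{6.1}
$$
Write $\varepsilon_k=t_k^{\,k}$, and choose the numbers $t_k>0$, $k\ge1$, successively so small that
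$$
2t_1<\min(T,1/2),\qquad2t_{k+1}<t_k,\qquad\varepsilon_{k+1}\le\varepsilon_k^{10},\qquad\gamma(2t_k)\le\varepsilon_k^{11}.
$$
Put $I_k=(t_k,2t_k)$ and $\lambda_k=3t_k^{-1}\log(1/\varepsilon_k)$.

Let $\phi_k$ be a smooth odd function with $0\le\phi_k'\le1$, such that $\phi_k'=1$ on $[2\varepsilon_k^{10},\varepsilon_k]$ and $\phi_k'=0$ on $[0,\varepsilon_k^{10}]\cup[2\varepsilon_k,\infty)$. Then
$$
|\phi_k|\le2\varepsilon_k,\qquad\phi_k(s)=0\ \text{ for }|s|\le\varepsilon_k^{10},\qquad|\phi_k(s)-s|\le2\varepsilon_k^{10}\ \text{ for }|s|\le\varepsilon_k .\tag{6.2}
$$
Define
$$
F(x,t,y)=\lambda_k\psi(x)\phi_k(y)\quad\text{for }t\in I_k,
$$
and $F=0$ at all other times. On $I_k$ we have $|F|\le 2\lambda_k\varepsilon_k$, and the $\alpha$-Hölder constant of $F$ is at most $\lambda_k(4\varepsilon_k)^{1-\alpha}$. Both quantities are bounded in $k$, because $\lambda_k=3\varepsilon_k^{-1/k}\log(1/\varepsilon_k)$.

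*Step 2. Stability.* Our choices give
$$
\int_0^{2t_{k+1}}\sup_{x,y}|F|\,dt\le\sum_{j>k}6\varepsilon_j\log\frac1{\varepsilon_j}\le C\varepsilon_k^9,\qquad
\exp\sum_{j\le k}\lambda_jt_j=\prod_{j\le k}\varepsilon_j^{-3}\le\varepsilon_k^{-4}.\tag{6.3}
$$
Let $y$ solve the equation on $(0,t^*)$, where $t^*\le T$, and let $\tilde y$ solve it with an additional source $g$. Apply Duhamel's formula to $y-\tilde y$. Before the time $2t_{k+1}$, bound $F$ by its supremum, and afterwards use its Lipschitz constant $\lambda_j$ on $I_j$. Gronwall's inequality and (6.3) give, for every $k$,
$$
\sup_{t\le t^*}\|y(t)-\tilde y(t)\|\le\varepsilon_k^{-4}\Big(\|y(0)-\tilde y(0)\|+\int_0^{t^*}\|g\|\,dt+C\varepsilon_k^9\Big).\tag{6.4}
$$
Since $k$ is arbitrary, this proves uniqueness and continuous dependence. Existence follows from Schauder's theorem, because $F$ is bounded and continuous in $y$. This proves (i).

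*Step 3. Amplification at early times.* Let $f=0$, fix $v$, and let $y$ be the state issued from $0$. Let $\bar y$ solve $\bar y_t+A\bar y=\chi_\omega v$ with $\bar y(0)=0$. By (6.1), there is $k_0$ such that
$$
|\bar y|\le\sqrt T\,\|v\|_{L^2(Q_\omega)}\,\varepsilon_j^{11}\le\tfrac12\varepsilon_j^{10}\quad\text{on }\operatorname{supp}\psi\times I_j,\qquad j\ge k_0 .\tag{6.5}
$$
Put $t^*=2t_{k_0}$. Then $F(\bar y)=0$ on $(0,t^*)$, so $y=\bar y$ there.

Let $\hat y_0\in C_c^\infty(B)$, to be chosen in Step 5, and put $u(t)=e^{-tA}\hat y_0$. This function is bounded on $Q$. In the rest of the proof, $C$ may depend on $v$ and $\hat y_0$, whereas $C_*$ may depend on $v$ but not on $\hat y_0$. Neither depends on $k$.

Take $k>k_0$ so large that $\varepsilon_k\sup|u|\le1/2$. Let $y_\pm$ be the states issued from $\pm\varepsilon_k^5\hat y_0$. The function
$$
a_k(t)=\varepsilon_k^5\exp\big(\lambda_k|I_k\cap(0,t)|\big)
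$$
increases from $\varepsilon_k^5$ to $\varepsilon_k^2$ during $I_k$ and is constant before and after. On $(0,t^*)$, the function $\bar y\pm a_ku$ has the same initial datum as $y_\pm$. It solves the equation with the additional source
$$
g=\pm a_k'u-F(\bar y\pm a_ku).
$$
This source vanishes outside the intervals $I_j$. On these intervals we estimate it as follows.

- The intervals $I_j$ with $j>k$ contribute at most $C\varepsilon_k^9$ to $\int\|g\|\,dt$, by (6.3).
- On $I_k$ we have $|a_ku|\le\varepsilon_k$ and
$$
\lambda_k^{-1}g=\pm a_k(1-\psi)u\pm\psi\big(a_ku-\phi_k(a_ku)\big)+\psi\big(\phi_k(\pm a_ku)-\phi_k(\bar y\pm a_ku)\big).
$$
By (6.1), (6.2) and (6.5), each term has norm at most $C\varepsilon_k^{10}$. So $I_k$ contributes at most $C\lambda_kt_k\varepsilon_k^{10}\le C\varepsilon_k^9$.
- On $I_j$ with $k_0\le j<k$, we have $a_k'=0$ and $|\bar y\pm a_ku|\le\frac12\varepsilon_j^{10}+\frac12\varepsilon_k\le\varepsilon_j^{10}$ on $\operatorname{supp}\psi$. Hence $g=0$ there.

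Therefore (6.4) gives
$$
\|y_\pm(t)-y(t)\mp a_k(t)u(t)\|\le C\varepsilon_k^5,\qquad0\le t\le t^*.\tag{6.6}
$$

*Step 4. Later times.* On $(t^*,T)$, the derivatives $F_y$ and $F_{yy}$ are bounded by $C_*$. Let $z$ solve
$$
z_t+Az=F_y(x,t,y)z\quad\text{on }(t^*,T),\qquad z(t^*)=u(t^*),
$$
and put $\mu=\sup_{D\times(t^*,T)}|u|$. Lemma 2.2(i), applied to $z-u$, gives $\sup|z|\le C_*\mu$.

By Taylor's formula, $y\pm\varepsilon_k^2z$ solves the equation on $(t^*,T)$ with an additional source bounded by $C_*\mu^2\varepsilon_k^4$. Gronwall's inequality and (6.6) yield
$$
\|y_\pm(t)-y(t)\mp\varepsilon_k^2z(t)\|\le C_*\mu^2\varepsilon_k^4+C\varepsilon_k^5,\qquad t^*\le t\le T .\tag{6.7}
$$

Consider the second difference
$$
\begin{aligned}
d_k&=\Phi_v(\varepsilon_k^5\hat y_0)+\Phi_v(-\varepsilon_k^5\hat y_0)-2\Phi_v(0)\\
&=\int_0^T\!\!\int_{\mathcal O}y\,(y_++y_--2y)+\frac12\int_0^T\!\!\int_{\mathcal O}\big(|y_+-y|^2+|y_--y|^2\big).
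\end{aligned}
$$
By (6.6) and (6.7), the first integral is at least $-C_*\mu^2\varepsilon_k^4-C\varepsilon_k^5$. By (6.6), $\varepsilon_k^{-2}(y_\pm-y)\to\pm u$ in $L^2(D\times(0,t^*))$. Consequently
$$
\liminf_{k\to\infty}\varepsilon_k^{-4}d_k\ge\int_0^{t^*}\!\!\int_{\mathcal O}|u|^2-C_*\mu^2 .\tag{6.8}
$$

*Step 5. Choice of the direction.* Let $(g_i)\subset C_c^\infty(B)$ be orthonormal in $L^2(D)$, and take $\hat y_0=Ag_i$. Since the semigroup is smoothing and compact,
$$
\mu\le C_*\|e^{-t^*A/2}g_i\|\to0\quad\text{as }i\to\infty .
$$
On the other hand,
$$
\int_0^{t^*}u(t)\,dt=g_i-e^{-t^*A}g_i,
$$
and the norm of this function in $L^2(\mathcal O)$ tends to $1$. By the Cauchy–Schwarz inequality, the integral in (6.8) is at least $1/(2t^*)$ for large $i$.

Fix $i$ so large that the right side of (6.8) is positive. With $\tau_k=\varepsilon_k^5$, we obtain $d_k\ge c\,\tau_k^{4/5}$ for some $c>0$ and all large $k$. This proves (ii). ∎

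**Remark 6.2.** The nonlinearity in Theorem 6.1 depends on $(x,t)$, as Theorem 5.2 allows. We do not know whether an autonomous example exists.

## References

[1] L. Ambrosio, G. Dal Maso, A general chain rule for distributional derivatives, *Proc. Amer. Math. Soc.* 108 (1990), 691–702.

[2] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.

[3] O. Bodart, C. Fabre, Controls insensitizing the norm of the solution of a semilinear heat equation, *J. Math. Anal. Appl.* 195 (1995), 658–683.

[4] O. Bodart, M. González-Burgos, R. Pérez-García, Insensitizing controls for a semilinear heat equation with a superlinear nonlinearity, *C. R. Math. Acad. Sci. Paris* 335 (2002), 677–682.

[5] O. Bodart, M. González-Burgos, R. Pérez-García, Insensitizing controls for a heat equation with a nonlinear term involving the state and the gradient, *Nonlinear Anal.* 57 (2004), 687–711.

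[6] N. Bouleau, F. Hirsch, *Dirichlet Forms and Analysis on Wiener Space*, de Gruyter, 1991.

[7] C. Christof, C. Clason, C. Meyer, S. Walther, Optimal control of a non-smooth semilinear elliptic equation, *Math. Control Relat. Fields* 8 (2018), 247–276.

[8] L. de Teresa, Insensitizing controls for a semilinear heat equation, *Comm. Partial Differential Equations* 25 (2000), 39–72.

[9] L. de Teresa, E. Zuazua, Identification of the class of initial data for the insensitizing control of the heat equation, *Commun. Pure Appl. Anal.* 8 (2009), 457–471.

[10] A. Doubova, E. Fernández-Cara, M. González-Burgos, E. Zuazua, On the controllability of parabolic systems with a nonlinear term involving the state and the gradient, *SIAM J. Control Optim.* 41 (2002), 798–819.

[11] E. Fernández-Cara, S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, *SIAM J. Control Optim.* 45 (2006), 1395–1446.

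[12] A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[13] M. González-Burgos, R. Pérez-García, Controllability results for some nonlinear coupled parabolic systems by one control force, *Asymptot. Anal.* 46 (2006), 123–162.

[14] S. Guerrero, K. Kassab, Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$, *J. Math. Pures Appl.* 121 (2019), 135–161.

[15] O. Yu. Imanuvilov, M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, *Publ. Res. Inst. Math. Sci.* 39 (2003), 227–274.

[16] K. Kassab, Null controllability of semi-linear fourth order parabolic equations, *J. Math. Pures Appl.* 136 (2020), 279–312.

[17] J.-L. Lions, *Sentinelles pour les systèmes distribués à données incomplètes*, Masson, 1992.

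[18] Y. Liu, T. Takahashi, M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, *ESAIM Control Optim. Calc. Var.* 19 (2013), 20–42.

[19] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, 1995.

[20] C. Meyer, L. M. Susu, Optimal control of nonsmooth, semilinear parabolic equations, *SIAM J. Control Optim.* 55 (2017), 2206–2234.

[21] D. Nina Huaman, M. R. Nuñez-Chávez, Insensitizing controls for a quasi-linear parabolic equation with diffusion depending on gradient of the state, arXiv:2304.04316.

[22] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[23] B. You, F. Li, Insensitizing controls for a fourth order semi-linear parabolic equations, arXiv:2211.01475.

[24] B. You, F. Li, Global Carleman estimates for the fourth order parabolic equations and application to null controllability, arXiv:2211.00647.
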